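\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs,enumerate,tikz}

\renewcommand*{\ge}{\geqslant}
\renewcommand*{\le}{\leqslant}

\begin{document}
\title{A Short Hardness Proof for the Core and Strict Core in Sparse Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Core and Strict Core in Sparse Hedonic Games}
\institute{}
\maketitle

\begin{abstract}
In a hedonic game, agents split into groups, and each agent judges the outcome by the membership of her own group. Peters (2017) proved that the existence problems for the core and the strict core of additively separable hedonic games are $\Sigma_2^p$-complete, even if valuations are symmetric and each agent has at most 10 non-zero valuations. We give a shorter proof, which also lowers the bound from 10 to 6. The reduction starts from ordinary $\exists\forall$-3DNF formulas, with no limit on variable occurrences, and has no clause agents: its agents are the vertices of one digraph, with one helper each. The same digraph gives a short proof of Peters' theorem that strict-core existence is $\Sigma_2^p$-complete for Boolean hedonic games.
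\end{abstract}

\section{Introduction}

When people divide themselves into teams, the division is unlikely to last if some of them would all rather form a new team together. \emph{Hedonic games} \cite{BKS,BJ} model this situation, and the divisions that no such group can upset make up the \emph{core}. The \emph{strict core} also guards against groups in which one member gains and the others merely do not lose. Both sets can be empty, even in \emph{additive} games, where an agent scores a team by adding up the values she attaches to its members.

To say that the core is non-empty is to say that some partition withstands every deviation, so the problem belongs to $\Sigma_2^p$. Woeginger \cite{Woeginger} showed that it is complete for this class in additive games. Peters \cite{Peters} did the same for the strict core, by a reduction that handles both concepts at once and produces symmetric games in which every agent cares about at most 10 others. He first rewrites the input formula so that each variable occurs at most three times. He then joins a six-agent gadget for each existential variable, a two-agent gadget for each universal variable, and a cycle of clause agents with their helpers.

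We show that less machinery is enough. We draw the formula as a circular track which splits into two lanes at each variable, so that an assignment is a trip around the track. An agent on the track earns 4 from each neighbour, but is guaranteed 5 by a private helper. She therefore accepts her predecessor only if a successor comes too, and so a deviation that uses any arc must go all the way around. This one rule makes the deviation choose a value for every variable, and makes all occurrences of the variable agree. Hence we need not bound the number of occurrences. Nor do we need clause agents: a disjunct of the formula is just three negative valuations among agents already on the track. An existential variable needs no additional agents either.

The resulting games are symmetric, use five non-zero values, and give each agent at most 6 non-zero valuations (Theorem~\ref{thm:additive}). This implies Peters' theorem and confirms his expectation that the bound of 10 can be lowered. The only result we take from the literature is the hardness of $\exists\forall$-3DNF. We first use the track to reprove his theorem on the strict core of Boolean games (Theorem~\ref{thm:boolean}). The additive proof does not depend on that section.

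\section{Preliminaries}

Let $N$ be a finite set of agents. A \emph{coalition} is a non-empty subset of $N$. In the hedonic games considered here, agent $i$ has a utility $u_i(S)$ for each coalition $S\ni i$. For a partition $\pi$ of $N$, her utility in $\pi$ is $u_i(\pi(i))$, where $\pi(i)$ is the coalition containing her. A coalition $S$ \emph{blocks} $\pi$ if $u_i(S)>u_i(\pi(i))$ for all $i\in S$. It \emph{weakly blocks} $\pi$ if $u_i(S)\ge u_i(\pi(i))$ for all $i\in S$, with at least one strict inequality. We call $\pi$ \emph{core-stable} if no coalition blocks it, and \emph{strict-core-stable} if no coalition weakly blocks it.

In a \emph{Boolean} game, each agent $i$ has a \emph{goal}, a propositional formula whose atoms are agents. She is \emph{happy} in $S$, and $u_i(S)=1$, if her goal holds when exactly the members of $S$ are set true. Otherwise $u_i(S)=0$.

In an \emph{additive} game, $u_i(S)=\sum_{j\in S\setminus\{i\}}v_i(j)$ for given integers $v_i(j)$. The game is \emph{symmetric} if always $v_i(j)=v_j(i)$. The \emph{degree} of $i$ is the number of agents $j\ne i$ with $v_i(j)\ne0$.

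In both models one can test in polynomial time whether a given coalition blocks, or weakly blocks, a given partition. All existence problems below thus lie in $\Sigma_2^p$, and only hardness needs proof.

\section{Related Work}

For additive games, NP-hardness of core and strict-core existence is due to Sung and Dimitrov \cite{SD}, and under symmetry to Aziz et al.\ \cite{ABS}. Besides \cite{Woeginger,Peters}, there is a $\Sigma_2^p$-hardness proof by Ota et al.\ \cite{Ota}, whose games use three values but are neither symmetric nor sparse. Hanaka et al.\ \cite{HKL} show that core existence is $\Sigma_2^p$-complete on graphs of bounded vertex cover number. They also show that, under the Exponential Time Hypothesis, it needs time doubly exponential in the treewidth, even for bounded degree. Boolean games come from Aziz et al.\ \cite{AHLW}, who prove that their core is never empty.

The closest work is that of Peters \cite{Peters}, and we keep several of his ideas. He secures a minimum utility for an agent by a helper who is hostile to her other partners, and uses this to force a deviation around a cycle. He encodes an existential choice by two three-agent coalitions which favour opposite literals, and lets the large deviation pay a literal an amount between her two possible utilities. We also follow his cycle of three implications and, for Boolean games, his use of two literal agents with incompatible goals.

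A chain with two parallel paths per variable is a classical device, used by Even et al.\ \cite{EIS} for multicommodity flows. A similar chain appears in the proof by Song et al.\ \cite{Song} that verifying core stability in data exchanges is coNP-hard. Testing a formula by a path that must avoid certain combinations of vertices goes back to Gabow et al.\ \cite{GMO}. Our contribution is to combine these devices with Peters' ideas in a way that removes his normal form and his clause agents, and absorbs his variable gadgets into the track.

\section{A Useful Encoding of a Hard Problem}
\label{sec:track}

Our starting point is the following problem, shown to be $\Sigma_2^p$-complete by Stockmeyer \cite{Stockmeyer}.

\medskip\noindent
\rule{\textwidth}{0.8pt}\\
\textbf{TRUE $\boldsymbol{\exists\forall}$-3DNF}\\[-6pt]
\rule{\textwidth}{0.5pt}\\
\textbf{Instance:} A formula $\exists x_1,\dots,x_r\ \forall x_{r+1},\dots,x_n\ \phi$, where $\phi=T_1\lor\dots\lor T_m$ and each $T_k$ is a conjunction of at most three literals.\\
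\textbf{Question:} Is there a \emph{winning} assignment, that is, an assignment to $x_1,\dots,x_r$ all of whose extensions satisfy $\phi$?\\[-6pt]
\rule{\textwidth}{0.8pt}
\medskip

The variables $x_1,\dots,x_r$ and their literals are \emph{existential}. We assume $r\ge1$, adding an unused variable if necessary. We also assume that each $T_k$ has exactly three distinct literals, since a shorter disjunct $T$ can be replaced by $(T\land z)\lor(T\land\bar z)$ with a new universal variable $z$.

The \emph{track} is the following digraph (Figure~\ref{fig:track}). For each $i=1,\dots,n$ it has vertices $a_i,b_i$ and an arc $b_i\to a_{i+1}$, where $a_{n+1}=a_1$. For each of the two literals $\ell\in\{x_i,\bar x_i\}$ it has new vertices $\ell^1,\dots,\ell^{m+3}$, the \emph{lane} of $\ell$, with arcs
\[
a_i\to\ell^1\to\ell^2\to\dots\to\ell^{m+3}\to b_i .
\]
We use the following terms.
\begin{itemize}
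\item The \emph{triple} of the disjunct $T_k$ is the set $\{\ell^k:\ell\text{ occurs in }T_k\}$.
\item The \emph{switch} of an existential literal $\ell$ is the vertex $\ell^{m+2}$. The switches of $\ell$ and $\bar\ell$ are \emph{twins}, and $\bar s$ denotes the twin of $s$.
\item The \emph{tour} $R_\alpha$ of an assignment $\alpha$ to all $n$ variables consists of all $a_i$, all $b_i$, and the lanes of the literals true under $\alpha$.
\end{itemize}
The triples are pairwise disjoint and contain no switch. A set \emph{contains an arc} if it contains both of its ends.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.4,yscale=0.9]
\node (a) at (0,0) {$a_i$};
\node (u1) at (1,0.8) {$x_i^1$};
\node (u2) at (2,0.8) {$\cdots$};
\node (u3) at (3.1,0.8) {$x_i^{m+1}$};
\node (u4) at (4.3,0.8) {$s$};
\node (u5) at (5.5,0.8) {$x_i^{m+3}$};
\node (d1) at (1,-0.8) {$\bar x_i^1$};
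\node (d2) at (2,-0.8) {$\cdots$};
\node (d3) at (3.1,-0.8) {$\bar x_i^{m+1}$};
\node (d4) at (4.3,-0.8) {$\bar s$};
\node (d5) at (5.5,-0.8) {$\bar x_i^{m+3}$};
\node (b) at (6.6,0) {$b_i$};
\node (c) at (7.6,0) {$a_{i+1}$};
\node (uh) at (4.3,1.9) {$s'$};
\node (dh) at (4.3,-1.9) {$\bar s'$};
\foreach \from/\dest in {a/u1,u1/u2,u2/u3,u3/u4,u4/u5,u5/b,a/d1,d1/d2,d2/d3,d3/d4,d4/d5,d5/b,b/c}
  \draw[->] (\from) -- (\dest);
\draw[dashed] (u4) -- node[right] {\scriptsize 6} (d4);
\draw[dashed] (u4) -- node[right] {\scriptsize 5} (uh);
\draw[dashed] (d4) -- node[right] {\scriptsize 5} (dh);
\end{tikzpicture}
\caption{The track at an existential variable $x_i$, with switches $s$ and $\bar s$. In Section~\ref{sec:additive}, each arc is worth 4 and the dashed valuations are added. There every vertex has a helper; only the helpers $s'$ and $\bar s'$ are drawn, and negative valuations are left out.}
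\label{fig:track}
\end{figure}

\begin{proposition}\label{prop:track}
\textup{(a)} An assignment $\alpha$ falsifies $\phi$ if and only if no triple is a subset of $R_\alpha$.
\textup{(b)} Suppose that $S$ contains an arc, and that for every arc $p\to q$ in $S$, some successor of $q$ is in $S$. Then $S$ contains a tour.
\end{proposition}
\begin{proof}
Part (a) holds because $\ell^k\in R_\alpha$ exactly when $\ell$ is true. In (b), we can follow arcs forever inside $S$. Every cycle of the track passes through $a_1$, so this walk visits $a_1$ repeatedly. Between two consecutive visits it traces a tour. \qed
\end{proof}

\section{The Strict Core in Boolean Games}

In a Boolean game, the hypothesis of Proposition~\ref{prop:track}(b) can be written directly into the goals. Peters \cite{Peters} proved the next theorem with goals that mention at most five other agents and are in 3-DNF or 4-CNF.

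\begin{theorem}\label{thm:boolean}
It is $\Sigma_2^p$-complete to decide whether a Boolean hedonic game has a strict-core-stable partition. This holds even if each goal mentions at most four other agents, and the goals are all in 3-DNF or all in 3-CNF.
\end{theorem}
\begin{proof}
The agents are the vertices of the track, and three agents $e_{x_i},e_{\bar x_i},t_i$ for each $i\le r$. For a vertex $p$, let $\mathrm{in}(p)$ be the disjunction of her predecessors and $\mathrm{out}(p)$ that of her successors. Let $\gamma_p$ be $\lnot(q_1\land q_2)$ if $\{p,q_1,q_2\}$ is a triple, $e_\ell\land\lnot e_{\bar\ell}$ if $p$ is the switch of $\ell$, and $\top$ otherwise. The goals are
\begin{gather*}
e_{x_i}:\ e_{\bar x_i}\land t_i,\qquad
e_{\bar x_i}:\ e_{x_i}\land\lnot t_i,\qquad
t_i:\ \top,\qquad
a_1:\ \mathrm{out}(a_1),\\
p:\ \lnot\mathrm{in}(p)\lor(\mathrm{out}(p)\land\gamma_p)\quad\text{for each vertex }p\ne a_1.
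\end{gather*}
Each mentions at most four agents, and expanding it gives either normal form. If $e_\ell$ and $e_{\bar\ell}$ are together, exactly one of them is happy. If they are apart, neither is.

Suppose that $a_1\in S$ and all vertices in $S$ are happy. Then $S$ contains a tour $R_\alpha$ by Proposition~\ref{prop:track}(b), and $\gamma_p$ holds for all $p\in R_\alpha$. Hence
\begin{equation}\label{eq:boolean}
\alpha\text{ falsifies }\phi,\text{ and }e_\ell\in S,\ e_{\bar\ell}\notin S\text{ for each existential }\ell\text{ true under }\alpha.
\end{equation}
We show that a winning assignment exists if and only if a strict-core-stable partition does.

$\Longrightarrow$: Let $\beta$ be winning. In $\pi$, put $e_{x_i}$ and $e_{\bar x_i}$ together, add $t_i$ to them if $x_i$ is false, and leave everyone else alone. The unhappy agents are $a_1$ and the $e_\ell$ with $\ell$ true under $\beta$. Suppose $S$ weakly blocks $\pi$. No $e_\ell$ gains, since $e_{\bar\ell}$ would be in $S$ and lose. So $a_1$ gains, all vertices in $S$ are happy, and \eqref{eq:boolean} applies. As $\alpha$ cannot extend $\beta$, some existential $\ell$ is true under $\alpha$ and false under $\beta$. Then $e_\ell$ is in $S$ and loses, a contradiction.

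$\Longleftarrow$: Let $\pi$ be strict-core-stable. Each $e_\ell$ is with $e_{\bar\ell}$, or else this pair would weakly block. Let $\beta$ make $\ell$ true when $e_\ell$ is the unhappy one. All vertices other than $a_1$ are happy alone, and hence happy in $\pi$. So $a_1$ is unhappy, since otherwise \eqref{eq:boolean} would separate $e_{x_1}$ from $e_{\bar x_1}$. If an extension $\alpha$ of $\beta$ falsified $\phi$, then $R_\alpha\cup\{e_\ell:\ell\text{ true under }\beta\}$ would weakly block: all its vertices, including $a_1$, are happy, and its other members have nothing to lose. Thus $\beta$ is winning. \qed
\end{proof}

\section{The Core and the Strict Core in Additive Games}
\label{sec:additive}

We come to the main theorem, which is due to Peters \cite{Peters} for degree at most 10 and a different set of values.

\begin{theorem}\label{thm:additive}
For additive hedonic games, it is $\Sigma_2^p$-complete to decide whether a core-stable partition exists, and $\Sigma_2^p$-complete to decide whether a strict-core-stable partition exists. Both statements hold even for symmetric games in which every agent has degree at most $6$ and all values lie in $\{-20,-2,0,4,5,6\}$.
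\end{theorem}
\begin{proof}
Build the track of the given formula. The agents are its vertices $p$, together with a \emph{helper} $p'$ for each of them. Table~\ref{tab:values} gives the symmetric valuations. Two agents are \emph{friends} if their value is positive, and \emph{enemies} if it is $-20$.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}r}
\toprule
Pair of agents & Value\\
\midrule
the two ends of an arc & $4$\\
a vertex and her helper & $5$\\
twin switches & $6$\\
two vertices of the same triple & $-2$\\
the helpers of twin switches & $-20$\\
for an arc $p\to q$: $p$ and any other friend of $q$ that is not a successor of $q$ & $-20$\\
\bottomrule
\end{tabular}
\medskip
\caption{The valuations. Every other pair has value $0$.}
\label{tab:values}
\end{table}

Written out, the last row consists of the pairs $\{p,q'\}$ for arcs $p\to q$, the pairs $\{x_i^{m+3},\bar x_i^{m+3}\}$, and the pairs $\{\ell^{m+1},\bar\ell^{m+2}\}$ for existential $\ell$. So no pair receives two values. The game can be built in polynomial time.

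To bound the degree of a vertex, count her neighbours on the track, her helper, and the helpers of her successors. This gives 6 for $a_i$, 5 for $b_i$, and 4 for a lane vertex. Only lane vertices have further non-zero values: two for a member of a triple, two for a switch, and at most one otherwise. Helpers have degree at most 3.

We prove the equivalence of three statements.
\begin{enumerate}[(i)]
\item There is a winning assignment.
\item There is a strict-core-stable partition.
\item There is a core-stable partition.
\end{enumerate}

The positive values of any agent sum to at most $4+4+5+6=19$, so an agent who is with an enemy has negative utility. Call a coalition \emph{viable} if it contains no pair of enemies, and each of its vertices either is with her helper or has utility at least 5.

\medskip\noindent
\textbf{Lemma.} \emph{If a viable coalition $S$ contains an arc, then it contains a tour $R_\alpha$ such that $\alpha$ falsifies $\phi$. Each switch on this tour has utility at most $8$ in $S$, and neither her helper nor her twin is in $S$.}

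\smallskip\noindent
\textit{Proof.} Take any arc $p\to q$ in $S$. By the last row of the table, the only friends of $q$ in $S$ are $p$ and successors of $q$. In particular $q'\notin S$, so $q$ has utility at least 5. Since $p$ provides only 4, a successor of $q$ is in $S$. By Proposition~\ref{prop:track}(b), $S$ contains a tour $R_\alpha$.

Each lane vertex of $R_\alpha$ is the head of an arc in $S$. Her only friends in $S$ are therefore her predecessor and her successor, who provide 8 in total. If a triple were a subset of $R_\alpha$, its members would have utility at most $8-2-2<5$, contrary to viability. So $\alpha$ falsifies $\phi$. \qed

\medskip\noindent
(i) $\Rightarrow$ (ii): Let $\beta$ be winning, and call a switch true or false according to the value of her literal under $\beta$. Let $\pi$ consist of $\{s,\bar s,s'\}$ and $\{\bar s'\}$ for each false switch $s$, and of $\{p,p'\}$ for each vertex $p$ that is not a switch. False switches get 11, true switches get 6, helpers of true switches get 0, and everyone else gets 5.

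Suppose $S$ weakly blocks $\pi$. No member loses, so $S$ is viable. If $S$ contains an arc, take $\alpha$ from the lemma. It falsifies $\phi$, so it does not extend $\beta$. Hence $R_\alpha$ contains a false switch, who drops from 11 to at most 8, which is impossible.

So $S$ contains no arc. Then switches get at most 11 in $S$, and all other agents get at most 5. An agent who gains must thus be a true switch $s$ or her helper $s'$. Neither can gain without the other, so both are in $S$. Now $s$ needs $\bar s\in S$ to reach 6, and $\bar s$ needs $\bar s'\in S$ to reach 11. But $s'$ and $\bar s'$ are enemies, a contradiction.

\medskip\noindent
(ii) $\Rightarrow$ (iii): Every blocking coalition is weakly blocking.

\medskip\noindent
(iii) $\Rightarrow$ (i): Let $\pi$ be core-stable. Its coalitions are viable. Indeed, an agent who is with an enemy would block alone. And if a vertex $p$ is apart from $p'$ and gets less than 5, then $p'$ gets at most 0 and $\{p,p'\}$ blocks.

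We claim that no coalition of $\pi$ contains an arc. Suppose $S$ does. By the lemma, any coalition of $\pi$ with an arc contains a tour and hence $a_1$, so $S$ is the only one. Let $s$ be a switch on the tour in $S$; there is one because $r\ge1$. By the lemma, $s$ gets at most 8, and $s',\bar s\notin S$. So $s'$ gets at most 0, and $\bar s$, whose coalition contains neither an arc nor her twin, gets at most 5. The coalition $\{s,s',\bar s\}$ pays these agents 11, 5 and 6 respectively, and so it blocks. This proves the claim.

By the claim, vertices other than switches get at most 5 in $\pi$, and a switch gets more than 6 only if she is with both her twin and her helper. This cannot hold for both of two twins, since their helpers are enemies. So we can choose an assignment $\beta$ to $x_1,\dots,x_r$ under which every true switch gets at most 6.

Suppose an extension $\alpha$ of $\beta$ falsifies $\phi$. The tour $R_\alpha$ has no helpers and only one lane per variable, so it contains no pair of enemies. It also contains no whole triple. Thus it pays its switches $8>6$, and its other members at least $8-2>5$. It blocks $\pi$, a contradiction. Hence $\beta$ is winning. \qed
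\end{proof}

\section{Conclusions and Open Problems}

We have derived both theorems of Peters \cite{Peters} directly from TRUE $\exists\forall$-3DNF, using a single digraph. The additive proof rests on the inequalities $4<5<4+4$, which force a deviation to complete a tour, and $6<8<11$, which let a partition decide which lanes are open. Sparsity takes no extra work, because a variable with many occurrences simply spreads them along its lanes.

For games of degree at most 2, core existence can be decided in polynomial time, since both treewidth and degree are bounded \cite{Graphical,HKL}. Our construction does not settle degrees 3, 4 and 5. The graph of its non-zero valuations contains triangles and need not be planar, so it also does not address Peters' questions about bipartite and planar games. It would be interesting to know whether a variant of the track can handle these cases.

\end{document}
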